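\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$\medskip}

\begin{document}

\title{Sharp moduli of continuity and Berger-Wang rates for the nonlinear joint spectral radius on polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint spectral radius (JSR) of $n\times n$ matrices is locally H\"older continuous of order $1/n$, in both the conventional and the max algebra. We determine what replaces this fact for order-preserving homogeneous maps on a polyhedral cone of dimension $n\geq2$. For maps with a common Lipschitz bound, the optimal modulus of continuity of the JSR has order $(\log\log\frac1\varepsilon/\log\frac1\varepsilon)^{1/(n-1)}$. For maps with a common H\"older bound of exponent less than one, and for bounded sets of nonnegative tensors of order at least three, it has order $\log^{[n+1]}\frac1\varepsilon/\log^{[n]}\frac1\varepsilon$, where $\log^{[k]}$ is the $k$-fold logarithm. In the Lipschitz and H\"older classes we also find the worst-case rate of convergence on each side of the Berger-Wang formula, and the fastest growth of products when the JSR equals one. These results follow from matching upper and lower bounds which apply to an arbitrary common modulus of continuity, provided in that generality that the JSR is bounded away from zero.
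\end{abstract}

\section{Introduction}

The joint spectral radius (JSR) is the worst-case growth rate of a switched system. To use it, one needs to know how much it moves when the system is perturbed, and how long a product must be examined in order to estimate it. For matrices the perturbation theory is now well developed. Wirth \cite{Wirth} proved local Lipschitz continuity at irreducible sets, and Mason and Wirth \cite{MasWir} gave a version for positive systems. Guglielmi, Mason and Wirth \cite{GMW} carried this theory over to the max algebra, where they were able to dispense with irreducibility: the max algebraic JSR is locally H\"older continuous of order $1/n$ everywhere. In the conventional algebra, Epperlein and Wirth \cite{EppWir} proved pointwise H\"older continuity. Colbrook and Stepaniants \cite{ColSte} have since obtained the local estimate of order $1/n$, along with a uniform bound $O(t^{n-1})$ for products of length $t$ when the JSR is one. Quantitative forms of the Berger-Wang formula \cite{BW} go back to Bochi \cite{Bochi}.

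Nonnegative matrices act on the orthant, in either algebra, as order-preserving homogeneous maps. The same is true of min-max maps and of the maps associated with nonnegative tensors. The JSR of sets of such maps has been studied in \cite{AGM,DGT,LinsPep}. Lins and Peperko \cite{LinsPep} proved the Berger-Wang formula for bounded equicontinuous sets on a polyhedral cone and deduced that the JSR is continuous. Their argument uses compactness and gives no rate. Akian, Gaubert, Marchesini and Morris \cite{AGMM} obtained Lipschitz estimates for perturbations that are small in Thompson's metric, which excludes making a zero entry of a matrix positive. They also gave an approximation algorithm for maps preserving a subcone of the interior. Continuity for a single map is treated in \cite{LN13,LuZhang}.

In this paper we determine the quantitative form of the theorems of Lins and Peperko. It differs sharply from that of both matrix theories. Consider the following maps of $\R^2_+$:
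\begin{equation}\label{eq:toy}
R(b,c)=(b,\,2\min\{b,c\}),\qquad T^\varepsilon(b,c)=(c,\,\varepsilon c).
\end{equation}
We shall see that their JSR is $1$ when $\varepsilon=0$. When $\varepsilon=2^{-s}$, the product $T^\varepsilon R^{s+1}$ doubles the vector $(1,\varepsilon)$, so the JSR is at least $2^{1/(s+2)}$. One occurrence of $\min$ therefore destroys H\"older continuity of every order. The loss increases with the dimension, and we compute it up to constant factors:
\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{l|c|c}
class of maps & $\gamma(t)$ & $\Omega(\varepsilon)$\\ \hline
min-max & $t^{-1/(n-1)}$ & $\bigl(\log(1/\varepsilon)\bigr)^{-1/(n-1)}$\\
Lipschitz & $\left(\dfrac{\log t}{t}\right)^{1/(n-1)}$ & $\left(\dfrac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^{1/(n-1)}$\\
H\"older, exponent $\alpha<1$ & $\dfrac{\log^{[n-1]}t}{\log^{[n-2]}t}$ & $\dfrac{\log^{[n+1]}(1/\varepsilon)}{\log^{[n]}(1/\varepsilon)}$
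\end{tabular}
\end{center}
Here $\log^{[k]}$ is the $k$-fold logarithm, with $\log^{[0]}t=t$. In each row a bound on the coefficients, or on the Lipschitz or H\"older constant, is fixed. The function $\Omega(\varepsilon)$ is the order of the largest change in the JSR caused by a perturbation of size $\varepsilon$. The function $\gamma(t)$ is the order of the largest error made in estimating the JSR from norms of products of length $t$, and equally from spectral radii of products of length at most $t$. The first row concerns $\R^n_+$. The other two hold, and are sharp, on every polyhedral cone of dimension $n\geq 2$. All three follow from Theorems \ref{thm:upper} and \ref{thm:lower}, which also settle the same questions for an arbitrary modulus of continuity when the JSR is bounded away from zero.

The upper bound is proved by induction on the number of extreme rays needed to represent the points of a trajectory. The first step is max algebraic and uses a weighted maximum norm of the kind studied in \cite{GMW}. The inductive step contains a quantitative form of an observation from \cite[Lemma 2.5]{LinsPep}, that a trajectory cannot grow while it is near faces on which products decay. The overall scheme is similar in spirit to Rackoff's bound for vector addition systems \cite{Rackoff}. The lower bound comes from a system of nested counters, an idea reminiscent of Simon's hierarchy of automata \cite{Simon}.

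The paper is organised as follows. Section \ref{sec:bg} fixes notation and recalls the results we need. Section \ref{sec:classes} introduces the classes of maps and the recursion that governs them. We prove the upper bounds in Section \ref{sec:upper} and show that they are attained in Section \ref{sec:lower}. In Section \ref{sec:reg} we derive the table above, treat tensors, and approximate the JSR of Lipschitz maps of the orthant by the max eigenvalue of one matrix. Section \ref{sec:conc} contains concluding remarks.

\section{Background}\label{sec:bg}

Throughout, $n\geq2$ and $K\subset\R^n$ is a pointed polyhedral cone with nonempty interior. We write $x\leq y$ if $y-x\in K$. Fix a linear functional $\varphi$ that is positive on $K\setminus\{0\}$, and let $e_1,\dots,e_N$ generate the extreme rays of $K$, with $\varphi(e_i)=1$. We use the norm whose unit ball is the convex hull of the vectors $\pm e_i$. It equals $\varphi$ on $K$, so it is additive and monotone there. Put $B=\{x\in K\mid\|x\|\leq1\}$. For $K=\R^n_+$ we take the $\ell^1$ norm, and $\one$ denotes the vector of ones. Constants that depend on $K$ may also depend on $\varphi$.

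\medskip
\emph{The nonlinear joint spectral radius}

A map $f:K\to K$ is \emph{order-preserving} if $x\leq y$ implies $f(x)\leq f(y)$, and \emph{homogeneous} if $f(cx)=cf(x)$ for $c\geq0$. All self-maps of cones below are continuous and have both properties. We put $\|f\|=\sup_{x\in B}\|f(x)\|$ and write $\cH$ for the Hausdorff distance between sets of maps induced by $\|f-g\|$.

For a nonempty bounded set $\Psi$ of maps, let $\Psi^t$ be the set of compositions, or \emph{products}, of $t$ of its members, and let $\|\Psi^t\|=\sup_{g\in\Psi^t}\|g\|$. Define
$$\hat\rho_t(\Psi)=\|\Psi^t\|^{1/t},\qquad \rho(\Psi)=\lim_{t\to\infty}\hat\rho_t(\Psi)=\inf_t\hat\rho_t(\Psi).$$
The number $\rho(\Psi)$ is the JSR, and $r(g)=\rho(\{g\})$ is the cone spectral radius of $g$. We also set
$$\rho_t(\Psi)=\sup\{r(g)^{1/s}\mid 1\leq s\leq t,\ g\in\Psi^s\},$$
so that $\rho_t(\Psi)\leq\rho(\Psi)\leq\hat\rho_t(\Psi)$.

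\begin{proposition}\label{prop:PF}
Let $f,g:K\to K$ be continuous, order-preserving and homogeneous.
\begin{enumerate}[(i)]
\item If $g(x)\geq cx$ for some $x\in K\setminus\{0\}$, then $r(g)\geq c$. If $g(u)\leq cu$ for some interior point $u$ of $K$, then $r(g)\leq c$. Also, $r(fg)=r(gf)$.
\item There is $x\in K\setminus\{0\}$ with $g(x)=r(g)x$.
\item If $\Psi$ is bounded and equicontinuous, then $\rho(\Psi)=\sup_t\rho_t(\Psi)$.
\end{enumerate}
\end{proposition}
Part (i) follows by iteration, (ii) is \cite[Corollary 5.4.2]{LN12}, and (iii) is \cite[Theorem 2.1]{LinsPep}. The upper bounds use only (i).

\medskip
\emph{The max algebra}

For nonnegative matrices, $\oplus$ denotes the entrywise maximum and $(S\otimes S')_{ij}=\max_lS_{il}S'_{lj}$. The maximal cycle geometric mean of $S\in\R^{N\times N}_+$, which is its largest max eigenvalue, is denoted by $\mu(S)$. Suppose that $\mu(S)\leq\lambda$, where $0<\lambda\leq1$, and that the entries of $S$ are at most $1$. Put
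$$v^T=\one^T\otimes\bigl(I\oplus(S/\lambda)\oplus\dots\oplus(S/\lambda)_\otimes^{N-1}\bigr).$$
Removing a cycle from a walk does not decrease its weight in $S/\lambda$. Hence
\begin{equation}\label{eq:v}
v_iS_{ij}\leq\lambda v_j,\qquad 1\leq v_i\leq\lambda^{1-N}\qquad\text{for all } i,j .
\end{equation}
When $\lambda=\mu(S)$, this says that $v^T\otimes|x|$ is an extremal norm in the sense of \cite{GMW}.

\section{Moduli of continuity - elementary properties}\label{sec:classes}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. For such a function $\omega(\tau)/\tau$ is nonincreasing, and $\omega(\tau)\geq\tau$ on $[0,1]$. Each $\eta\in(0,1)$ has a unique preimage $\omega^{-1}(\eta)\leq\eta$. Let $\cC_\omega$ be the class of order-preserving homogeneous maps $f:K\to K$ such that
$$\|f(x)-f(y)\|\leq\omega(\|x-y\|)\qquad\text{for all }x,y\in B.$$
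These maps have $\|f\|\leq1$. Every bounded equicontinuous set is, up to a scalar factor, contained in some $\cC_\omega$. We write $\cC_\alpha$ for $\cC_\omega$ when $\omega(\tau)=\tau^\alpha$, $0<\alpha\leq1$.

For $K=\R^n_+$, let $\cM$ be the class of \emph{min-max maps} with coefficients at most $1/n$. By this we mean that each coordinate of the map is a maximum of finitely many terms $\min_{j\in J}c_jx_j$, with $J\neq\emptyset$ and $0\leq c_j\leq1/n$. We have $\cM\subset\cC_1$, and we always take $\omega(\tau)=\tau$ when dealing with $\cM$.

From now on $\cC$ stands for $\cC_\omega$ or $\cM$. Define positive numbers $\delta_s$ and $D(s)$ by
\begin{equation}\label{eq:delta}
\delta_0=1,\qquad\delta_{s}+\omega(\delta_{s})=\delta_{s-1},\qquad D(s)=\log(1/\delta_s)\qquad(s\geq1).
\end{equation}
Then $\delta_s\leq\delta_{s-1}/2$ and $D(s)\geq s\log2$. Let $w(\eta)=\log(1/\omega^{-1}(\eta))$ if $\cC=\cC_\omega$, and let $w(\eta)=1$ if $\cC=\cM$. For $0<\eta\leq1/5$ put
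\begin{equation}\label{eq:P}
P_2(\eta)=\left\lceil\frac{w(\eta)}{\eta}\right\rceil,\qquad P_{k+1}(\eta)=\left\lceil\frac{D(P_k(\eta))}{\eta}\right\rceil .
\end{equation}
We often omit the argument $\eta$. Note that $w(\eta)\geq1$, $P_2\geq1/\eta$ and $P_{k+1}\geq3P_k$. We shall show that, in the worst case, accuracy of order $\eta$ corresponds to products of length $m=P_n(\eta)$ and to perturbations of size $\delta_m$.

Our first lemma restores a perturbed inequality without bringing in new extreme rays.

\begin{lemma}\label{lem:trunc}
There is $\kappa\geq2$, depending only on $K$, with the following property. Let $u,u'\in K$ and $y=\sum_ic_ie_i\leq u$, where $c_i\geq0$. Then there is $z=\sum_ic_i'e_i$ with $0\leq c_i'\leq c_i$ such that $z\leq u'$ and $\|y-z\|\leq\kappa\|u-u'\|$.
\end{lemma}
\begin{proof}
Describe $K$ by finitely many inequalities $\psi\geq0$, where each functional $\psi$ has norm one. Let $\beta$ be the least positive number among the values $\psi(e_i)$. Put $d=\|u-u'\|$ and $c_i'=\max\{c_i-d/\beta,0\}$, and consider one of the functionals $\psi$. If $\psi(z)=0$, then $\psi(z)\leq\psi(u')$. Otherwise some $i$ has $c_i'>0$ and $\psi(e_i)\geq\beta$, whence
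$$\psi(z)\leq\psi(y)-d\leq\psi(u)-d\leq\psi(u').$$
Thus $z\leq u'$, and we may take $\kappa=\max\{2,N/\beta\}$.
\end{proof}

Fix an integer $a$ with $2^{a-1}\geq\kappa$. The next lemma controls the accumulation of errors.

\begin{lemma}\label{lem:err}
Let $0<\lambda\leq1$ and $\ell=\log(e/\lambda)$, and let $p\geq1$ and $j\geq(a+2)p\ell$ be integers. If nonnegative numbers $d_s$ satisfy $d_0\leq\delta_j$ and $d_{s+1}\leq\kappa(\delta_j+\omega(d_s))$ for $s<p$, then $d_p\leq\lambda^p/2$.
\end{lemma}
\begin{proof}
If $s<p$ and $d_s\leq\delta_{j-as}$, then \eqref{eq:delta} gives $d_{s+1}\leq\kappa\delta_{j-as-1}\leq\delta_{j-a(s+1)}$. By induction,
$d_p\leq\delta_{j-ap}\leq2^{-2p\ell}\leq e^{-p\ell}\leq\lambda^p/2$.
\end{proof}

\section{Extremal Norms and Upper Bounds}\label{sec:upper}

Let $\Psi\subseteq\cC$ be nonempty. In the three lemmas of this section, $0<\lambda\leq\sigma\leq1$ and $\ell=\log(e/\lambda)$.

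A \emph{$\sigma$-path} is a finite sequence $y_0,y_1,\dots$ in $K$ such that $\sigma y_{s+1}\leq f_s(y_s)$ for some $f_s\in\Psi$. Along a $\sigma$-path we have $\|y_{s+1}\|\leq\|y_s\|/\lambda$. Let $K_k$ be the set of nonnegative combinations of at most $k$ of the vectors $e_i$, and put
$$G_k(s)=\sup\{\|x_s\|\mid x_0,\dots,x_s\text{ is a $1$-path in }K_k,\ x_0\in B\}.$$
By Carath\'eodory's theorem $K_n=K$, so $G_n(s)=\|\Psi^s\|$.

Call a $\sigma$-path \emph{$k$-thin} if $y_0\in B$ and all its points lie in $K_k+B$. Let $A_k(\sigma)\in[1,\infty]$ be the supremum of the norms of the points on $k$-thin $\sigma$-paths of any length. We shall bound $A_1,G_2,A_2,\dots,G_n$ in turn, beginning with the max algebraic step.

\begin{lemma}\label{lem:base}
Suppose that $\rho_N(\Psi)\leq\lambda$ and $\sigma=\lambda e^\theta$ with $0<\theta\leq1$. Put $\zeta=\theta\lambda^N/(4\kappa)$. Then $A_1(\sigma)\leq2/\omega^{-1}(\zeta)$. If $\Psi\subseteq\cM$, then $A_1(\sigma)\leq2\lambda^{-N}$.
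\end{lemma}
\begin{proof}
Define $S\in\R_+^{N\times N}$ by
$$S_{ij}=\sup\{c\geq0\mid ce_i\leq f(e_j)\text{ for some }f\in\Psi\}\leq1 .$$
Composing maps along a cycle and using Proposition \ref{prop:PF}(i), we get $\mu(S)\leq\rho_N(\Psi)\leq\lambda$. Let $v$ be as in \eqref{eq:v}.

Take a $1$-thin $\sigma$-path and write $y_s\in\xi_se_{i_s}+B$ with $\xi_s\geq0$. Put $u_s=v_{i_s}\xi_s$. Then $\xi_s\leq u_s$, $\|y_s\|\leq u_s+1$ and $u_0\leq\lambda^{-N}$. By homogeneity,
$$\|f_s(y_s)-f_s(\xi_se_{i_s})\|\leq\chi(\xi_s),\qquad\text{where }\chi(\xi)=(\xi+1)\,\omega\Bigl(\frac1{\xi+1}\Bigr).$$
The function $\chi$ is nondecreasing. Apply Lemma \ref{lem:trunc} to $\sigma\xi_{s+1}e_{i_{s+1}}\leq f_s(y_s)$, with $u'=\xi_sf_s(e_{i_s})$. This gives $\sigma\xi_{s+1}\leq S_{i_{s+1}i_s}\xi_s+\kappa\chi(\xi_s)$, and so, by \eqref{eq:v},
$$u_{s+1}\leq e^{-\theta}u_s+\kappa\lambda^{-N}\chi(u_s).$$
Let $Z=1/\omega^{-1}(\zeta)$. Then $Z\geq1/\zeta\geq\lambda^{-N}$ and $\chi(Z)\leq2Z\zeta$. Hence $u_s\leq Z$ implies $u_{s+1}\leq(e^{-\theta}+\theta/2)Z\leq Z$. It follows that $\|y_s\|\leq 2Z$ for all $s$.

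If $\Psi\subseteq\cM$, we may take $\xi_s$ to be coordinate $i_s$ of $y_s$; the other coordinates are at most $1$. Consider a term of $f_s(y_s)_{i_{s+1}}$. If it involves only the variable $i_s$, it is at most $S_{i_{s+1}i_s}\xi_s$. Otherwise it is at most $1$. Thus $u_{s+1}\leq\max\{u_s,\lambda^{-N}\}$, which proves the second claim.
\end{proof}

We next bring in one more ray. If a path returns to a set of rays that it has used before, then one of its coefficients must be small, since otherwise some product would have a large spectral radius.

\begin{lemma}\label{lem:rec}
Let $1\leq k<n$ and suppose that $\rho_t(\Psi)\leq\lambda$. Then
$$G_{k+1}(s)\leq\bigl(A_k(\sigma)/\lambda\bigr)^{2^N}\sigma^s\qquad\text{for } s\leq t.$$
\end{lemma}
\begin{proof}
Put $Q=A_k(\sigma)/\lambda$, which we may assume finite. It suffices to show that $\|y_s\|\leq Q^{2^N}$ for every $\sigma$-path $y_0,\dots,y_s$ in $K_{k+1}$ with $y_0\in B$. For each $i$, choose a representation of $y_i$ as a nonnegative combination of the vectors $e_l$, $l\in I_i$, where $|I_i|=k+1$. Zero coefficients are allowed. Let $\beta_i$ be the smallest coefficient. We claim that
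\begin{equation}\label{eq:return}
i\leq j\text{ and }I_i=I_j\quad\Longrightarrow\quad\beta_j\leq\|y_i\|.
\end{equation}
This is clear if $i=j$ or $y_i=0$. Otherwise put $u=\sum_{l\in I_i}e_l$, so that $y_i\leq\|y_i\|u$ and $\beta_ju\leq y_j$. For some $g\in\Psi^{j-i}$ we have
$$\sigma^{j-i}\beta_ju\leq\sigma^{j-i}y_j\leq g(y_i)\leq\|y_i\|\,g(u).$$
Since $r(g)\leq\sigma^{j-i}$, the claim follows from Proposition \ref{prop:PF}(i).

Cut the path into consecutive blocks, starting a new block whenever a set $I_i$ appears for the first time. There are at most $2^N$ blocks. We show by induction on $q$ that the points in the first $q$ blocks have norm at most $Q^q$.

Let block $q$ start at time $i_0$, and put $M=Q^{q-1}/\lambda$. Then $\|y_i\|\leq M$ for $i\leq i_0$, by the inductive hypothesis or, if $q=1$, because $y_0\in B$. If $j$ belongs to block $q$, then $I_j$ first appeared no later than $i_0$, so $\beta_j\leq M$ by \eqref{eq:return}. Splitting off the term with coefficient $\beta_j$ shows that $y_j/M\in K_k+B$. After division by $M$, the block is therefore a $k$-thin $\sigma$-path. Its points have norm at most $MA_k(\sigma)=Q^q$, as required.
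\end{proof}

The third lemma passes from paths in $K_k$ to paths near $K_k$.

\begin{lemma}\label{lem:shadow}
Suppose that $G_k(p)\leq\sigma^p/2$ for some $p\geq 1$, and let $j\geq(a+2)p\ell$ be an integer. Then $A_k(\sigma)\leq\lambda^{-p}/\delta_j$.
\end{lemma}
\begin{proof}
Let $y_i,\dots,y_{i+p}$ be part of a $k$-thin $\sigma$-path, and suppose that $\|y_i\|\geq1/\delta_j$. The points $x_s=\sigma^sy_{i+s}/\|y_i\|$, $0\leq s\leq p$, form a $1$-path in $B$. There are $x_s'\in K_k$ with $x_s'\leq x_s$ and $\|x_s-x_s'\|\leq\delta_j$.

We construct a $1$-path $z_0,\dots,z_p$ in $K_k\cap B$, writing $d_s=\|x_s-z_s\|$. Let $z_0=x_0'$. Given $z_s$, choose $f\in\Psi$ with $x_{s+1}'\leq f(x_s)$. Lemma \ref{lem:trunc} provides $z_{s+1}\in K_k$ such that
$$z_{s+1}\leq f(z_s),\qquad\|x_{s+1}'-z_{s+1}\|\leq\kappa\,\omega(d_s).$$
Thus $d_0\leq\delta_j$ and $d_{s+1}\leq\delta_j+\kappa\omega(d_s)$. By Lemma \ref{lem:err}, $\|x_p\|\leq G_k(p)+\lambda^p/2\leq\sigma^p$. This means that $\|y_{i+p}\|\leq\|y_i\|$.

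If instead $\|y_i\|<1/\delta_j$, then $\|y_{i+p}\|\leq\lambda^{-p}/\delta_j$. Since $\|y_i\|\leq\lambda^{-p}$ for $i<p$, the lemma follows by induction on $i$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:upper}
Let $0\leq\rho_*\leq1$, and assume that $\rho_*>0$ unless $\cC$ is $\cM$ or one of the classes $\cC_\alpha$. There is a constant $C$, depending only on $K$ and $\rho_*$, with the following property. Let $0<\eta\leq1/5$ and $m=P_n(\eta)$, and let $\Psi,\Phi\subseteq\cC$ be nonempty sets with JSR at least $\rho_*$. Then:
\begin{enumerate}[(i)]
\item $\hat\rho_t(\Psi)-\rho_t(\Psi)\leq C\eta$ for all $t\geq m$;
\item if $\cH(\Psi,\Phi)\leq\delta_m$, then $|\rho(\Psi)-\rho(\Phi)|\leq C\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\Gamma\geq\max\{4\kappa,\,2^{N+2}(N+2)(a+2)\}$. If $\rho_*>0$, require also that $\Gamma\geq4\kappa(2/\rho_*)^N$. We shall take $C=2e^n\Gamma$. All the radii lie in $[0,1]$, so we may assume that $\Gamma\eta\leq1$. Fix $t\geq m$ and note that $t\geq1/\eta\geq\Gamma\geq N$. Put
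$$\lambda=\max\{\rho_t(\Psi),\,\rho_*/2,\,\Gamma\eta\},\qquad\theta=\Gamma\eta/\lambda,\qquad\ell=\log(e/\lambda),\qquad\sigma_k=\lambda e^{k\theta}.$$
Then $0<\lambda,\theta\leq1$. We claim that
\begin{equation}\label{eq:goal}
\hat\rho_t(\Psi)\leq\sigma_n,\qquad\text{and}\qquad\rho(\Phi)\leq\sigma_n\ \text{ if }\cH(\Psi,\Phi)\leq\delta_m .
\end{equation}
This is trivial if $\sigma_n>1$, so assume that $\sigma_n\leq1$.

\emph{Step 1: the parameters.} Let $V_1=(N+2)w(\eta)$ if $\cC=\cC_\omega$, and $V_1=(N+2)\ell$ if $\cC=\cM$. Let $V_k=3D(P_k)$ for $k\geq2$. All these numbers are at least $1$. For $1\leq k<n$ put
$$p_{k+1}=\lceil(2^NV_k+1)/\theta\rceil\leq2^{N+1}V_k/\theta .$$
For $0<\lambda\leq1$ we have $\lambda\ell\leq1$ and $\lambda\ell^2\leq2$. It follows from \eqref{eq:P} that
$$\frac{\ell V_k}{\theta}=\frac{\lambda\ell V_k}{\Gamma\eta}\leq\frac{2(N+2)}{\Gamma}P_{k+1}.$$
By the choice of $\Gamma$,
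\begin{equation}\label{eq:pk}
(a+2)p_k\ell\leq P_k\leq t\qquad(2\leq k\leq n).
\end{equation}

\emph{Step 2: the induction.} We show that
\begin{equation}\label{eq:ind}
\log\bigl(A_k(\sigma_k)/\lambda\bigr)\leq V_k\qquad(1\leq k<n).
\end{equation}
For $k=1$ we use Lemma \ref{lem:base}, which settles the case $\cC=\cM$ at once. For $\cC=\cC_\omega$ we have $\zeta=\Gamma\eta\lambda^{N-1}/(4\kappa)$. If $\rho_*>0$, then $\zeta\geq\eta$ and so $w(\zeta)\leq w(\eta)$. If $\rho_*=0$, then $\zeta\geq\eta^N$ and $\omega$ is a power, so $w(\zeta)\leq Nw(\eta)$. Both $\log2$ and $\log(1/\lambda)$ are at most $\log(1/\eta)\leq w(\eta)$, so \eqref{eq:ind} holds for $k=1$.

Suppose that \eqref{eq:ind} holds for some $k<n$. Lemma \ref{lem:rec} and the definition of $p_{k+1}$ give
\begin{equation}\label{eq:G}
G_{k+1}(s)\leq e^{2^NV_k}\sigma_k^s\leq\tfrac12\sigma_{k+1}^s\qquad(p_{k+1}\leq s\leq t).
\end{equation}
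By \eqref{eq:pk}, Lemma \ref{lem:shadow} applies with $p=p_{k+1}$ and $j=P_{k+1}$. Hence
$$\log\bigl(A_{k+1}(\sigma_{k+1})/\lambda\bigr)\leq(p_{k+1}+1)\ell+D(P_{k+1})\leq P_{k+1}+D(P_{k+1})\leq V_{k+1}.$$
This completes the induction. Taking $k=n-1$ and $s=t$ in \eqref{eq:G} proves the first part of \eqref{eq:goal}.

\emph{Step 3: perturbation.} Suppose that $\cH(\Psi,\Phi)\leq\delta_m$ and let $p=p_n$. Given a product in $\Phi^p$, replace each factor by a member of $\Psi$ at distance at most $2\delta_m$ from it. Apply the two products, factor by factor, to the same point of $B$. The distances between the two orbits satisfy $d_0=0$ and $d_{s+1}\leq2\delta_m+\omega(d_s)$. Lemma \ref{lem:err} with $j=m$, together with \eqref{eq:G}, gives
$$\|\Phi^p\|\leq\|\Psi^p\|+\lambda^p/2\leq\sigma_n^p .$$
This proves the second part of \eqref{eq:goal}.

\emph{Step 4: conclusion.} We now use only \eqref{eq:goal}. As $\theta\leq1$, we have $\sigma_n\leq\lambda+e^n\Gamma\eta$. If $\lambda=\rho_*/2$, then $2\lambda\leq\rho(\Psi)\leq\sigma_n$, so $\lambda\leq e^n\Gamma\eta$. In all cases, therefore, $\lambda\leq\rho_t(\Psi)+e^n\Gamma\eta$ and $\sigma_n\leq\rho_t(\Psi)+C\eta$. This yields (i). Under the hypothesis of (ii) it also yields $\rho(\Phi)\leq\rho(\Psi)+C\eta$, and we finish by exchanging $\Psi$ and $\Phi$.
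\end{proof}

\section{Sharpness}\label{sec:lower}

We now show that Theorem \ref{thm:upper} is optimal for every $K$ and every $\omega$. We first build an example on the orthant and then transfer it to $K$.

\subsection{Nested counters}

Write the points of $\R^n_+$ as $(b_1,\dots,b_{n-1},c)$. If $\cC=\cM$, put $h(b,c)=2\min\{b,c\}$. If $\cC=\cC_\omega$, put
$$h(b,c)=c+\max\{b,c\}\;\omega\!\left(\frac{\min\{b,c\}}{\max\{b,c\}}\right),\qquad h(0,0)=0 .$$
In both cases $h$ is continuous and homogeneous. It is nondecreasing in each variable, because $\omega(\tau)/\tau$ is nonincreasing. Moreover,
\begin{equation}\label{eq:h}
h(b,0)=0,\qquad h(0,c)\leq c,\qquad h(1,\delta_s)=\delta_{s-1}\quad(s\geq1).
\end{equation}
For $0\leq\varepsilon\leq1$ define $n$ maps by
\begin{align*}
R(b,c)&=\bigl(b_1,\dots,b_{n-1},\,h(b_1,c)\bigr),\\
T_j(b,c)&=\bigl(\underbrace{c,\dots,c}_{j},\,b_{j+1},\dots,b_{n-1},\,\min\{b_{j+1},c\}\bigr)\qquad(1\leq j\leq n-2),\\
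T_{n-1}(b,c)&=(c,\dots,c,\,\varepsilon c).
\end{align*}
For $n=2$ and $\cC=\cM$ these are the maps in \eqref{eq:toy}. The map $R$ lets $c$ gain on $b_1$. The map $T_j$ stores this gain in $b_1,\dots,b_j$, but it lowers $c$ to $b_{j+1}$, and many applications of $R$ are needed to bring $c$ back. In the last map, the parameter $\varepsilon$ serves as one further counter.

For $1\leq j\leq n-1$ let $\Sigma_j=\{R,T_1,\dots,T_{j-1}\}$. Let $g_j(s)$ be the largest value of $\log c$ among the vectors $f(\one)$, $f\in\Sigma_j^s$. Every $f\in\Sigma_j$ satisfies $f(\one)\geq\one$, so $g_j$ is nonnegative and nondecreasing.

\begin{lemma}\label{lem:count}
For $0<\eta\leq1/5$ and $1\leq j\leq n-1$ we have $g_j(P_{j+1})\geq6^{-j}\eta P_{j+1}$.
\end{lemma}
\begin{proof}
Let $j=1$. If $\cC=\cM$, then $g_1(P_2)=\log2\geq\eta P_2/2$. If $\cC=\cC_\omega$, then along the orbit of $\one$ the map $R$ multiplies $c$ by $1+\omega(1/c)$. This factor is at least $1+\eta$ as long as $\log c\leq w(\eta)$. Hence
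$$g_1(P_2)\geq\min\{w(\eta),\,P_2\log(1+\eta)\}\geq\eta P_2/2 .$$

Now let $j\leq n-2$. We claim that for all integers $q,s\geq1$,
\begin{equation}\label{eq:star}
g_{j+1}(3qs)\geq\min\{D(s),\,q\,g_j(s)\}.
\end{equation}
For $Z\geq1$ let $x(Z)$ be the vector with $b_1=\dots=b_j=c=Z$ and all other coordinates equal to $1$. Let $f\in\Sigma_j^s$ attain $g_j(s)$. The maps in $\Sigma_j$ neither read nor change $b_i$ for $i>j$. So $f(x(Z))$ has $c=Ze^{g_j(s)}$ and $b_i=1$ for $i>j$.

Put $Z'=\min\{Ze^{g_j(s)},1/\delta_s\}$. In $T_jf(x(Z))$ the first $j$ coordinates are at least $Z'$ and all others equal $1$. In particular $c\geq\delta_sZ'$. By \eqref{eq:h},
$$R^sT_jf(x(Z))\geq x(Z').$$
This product has length $2s+1\leq3s$. Applying it $q$ times to $x(1)=\one$ proves \eqref{eq:star}.

Finally take $s=P_{j+1}$, $t=P_{j+2}$ and $q=\lfloor t/(3s)\rfloor$. As $t\geq3s$, we have $q\geq t/(6s)$. Also $D(s)\geq\eta t/2$ by \eqref{eq:P}. If $g_j(s)\geq6^{-j}\eta s$, then \eqref{eq:star} gives $g_{j+1}(t)\geq6^{-j-1}\eta t$. The lemma follows by induction.
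\end{proof}

\subsection{Transfer to a polyhedral cone}

\begin{lemma}\label{lem:flag}
There are linear maps $\iota,\pi$ of $\R^n$ with $\iota(\R^n_+)\subseteq K$ and $\pi(K)\subseteq\R^n_+$ such that $W=\pi\iota$ has the form $W(b,c)=(Ub,c)$. Here $U$ is a nonnegative upper triangular matrix with unit diagonal and row sums at most $2$.
\end{lemma}
\begin{proof}
Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_{n-1}$ of $K$ with $\dim F_j=j$. We construct faces $K=E_n\supset\dots\supset E_1$ with $\dim E_j=j$ and $E_j\cap F_{n-1}=F_{j-1}$. Given $E_{j+1}$, its face $F_{j-1}$ has codimension two and so lies in exactly two facets of $E_{j+1}$. One of them is $F_j$; let $E_j$ be the other. Then $E_j\cap F_{n-1}=E_j\cap F_j=F_{j-1}$.

For $j<n$ choose $u_j\in F_j\setminus F_{j-1}$, and a functional $\psi_j$ that is nonnegative on $K$ and whose zero set in $K$ is $E_j$. Choose also $u_n\in E_1\setminus\{0\}$, and a functional $\psi_n$ that is nonnegative on $K$ and whose zero set in $K$ is $F_{n-1}$. The matrix $(\psi_i(u_j))$ is nonnegative and upper triangular, and has positive diagonal. Its last column vanishes off the diagonal.

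Rescale the $\psi_i$ to make the diagonal entries equal to one. Then replace $u_j$ by $\tau^ju_j$ and $\psi_i$ by $\tau^{-i}\psi_i$, with $\tau>0$ so small that the row sums are at most $2$. Put $\iota(x)=\sum_jx_ju_j$ and $\pi=(\psi_1,\dots,\psi_n)$.
\end{proof}

For $K=\R^n_+$ we take $\iota=\pi=W=I$. In general, let
$$\Theta_\varepsilon=\{RW,\,T_1W,\dots,T_{n-1}W\},$$
which is a set of self-maps of $\R^n_+$. Note that $Wx\geq x$ for $x\in\R^n_+$.

\begin{lemma}\label{lem:radius}
We have $\rho(\Theta_0)=1$. If $m\geq1$ and $\varepsilon=\delta_{2m}$, then $\rho_m(\Theta_\varepsilon)=1$.
\end{lemma}
\begin{proof}
Both quantities are at least $1$ because $RW\one\geq\one$. Let $f$ be a product of members of $\Theta_\varepsilon$.

Suppose first that $\varepsilon=0$ or that $T_{n-1}$ does not occur in $f$. Assume that $r(f)>1$, take $x\neq0$ with $f(x)=r(f)x$, and follow $x$ through the factors of $f$. Let $j$ be the largest index such that $T_j$ occurs, with $j=0$ if there is none. Each factor acts on $(b_{j+1},\dots,b_{n-1})$ by the corresponding diagonal block of $U$, which is unipotent. As $r(f)>1$, these coordinates vanish at $x$, and hence along the whole orbit.

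If $j=0$, then $b=0$, and $c$ cannot increase by \eqref{eq:h}. This contradicts $r(f)>1$. If $j\geq1$, then $T_j$ sets $c$ to zero. Every factor preserves the condition $c=0$. So this condition holds at $f(x)$, hence at $x$, and hence along the whole orbit. But then $T_j$ produces the zero vector, again a contradiction. Thus $r(f)\leq1$, and Proposition \ref{prop:PF}(iii) gives $\rho(\Theta_0)=1$.

Now let $\varepsilon=\delta_{2m}$, and suppose that $f$ has length at most $m$ and contains $T_{n-1}$. A cyclic permutation of the factors preserves $r(f)$. We may therefore assume that $f$ is composed of blocks, in each of which $T_{n-1}W$ occurs only once and is applied last. Start a block at $u=(1,\dots,1,\varepsilon)$. After $s$ steps, and before its last step, we have
$$b_i\leq2^s\quad(1\leq i\leq n-1),\qquad c\leq2^s\delta_{2m-s}.$$
This follows by induction on $s$. The map $W$ at most doubles $\max_ib_i$ and fixes $c$. A map $T_j$ with $j\leq n-2$ copies $c$ to other coordinates and does not increase it. For $R$ we use $h(2^{s+1},2^{s+1}\delta_{2m-s})=2^{s+1}\delta_{2m-s-1}$.

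Since $s\leq m$, we have $c\leq1$ before the last step. The block therefore maps $u$ to a vector that is at most $u$. Hence $f(u)\leq u$ and $r(f)\leq1$.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{thm:lower}
There are constants $L\geq1$ and $c_0>0$, depending only on $K$, and sets $\Psi_\varepsilon\subseteq\cC$ of $n$ maps each, $0\leq\varepsilon\leq1$, such that $\cH(\Psi_\varepsilon,\Psi_0)\leq\varepsilon$, $\rho(\Psi_\varepsilon)\geq\rho(\Psi_0)=1/L$, and the following hold whenever $0<\eta\leq1/5$ and $m=P_n(\eta)$:
\begin{enumerate}[(i)]
\item $\hat\rho_t(\Psi_0)-\rho(\Psi_0)\geq c_0\eta$ for $1\leq t\leq m$;
\item $\rho(\Psi_\varepsilon)-\rho_t(\Psi_\varepsilon)\geq c_0\eta$ for $1\leq t\leq m$, if $\varepsilon=\delta_{2m}$;
\item $\rho(\Psi_\varepsilon)-\rho(\Psi_0)\geq c_0\eta$ for $\delta_m\leq\varepsilon\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
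Let $\Psi_\varepsilon$ consist of the maps $L^{-1}\iota f\pi$ with $f\in\{R,T_1,\dots,T_{n-1}\}$. If $\cC=\cM$, we take $L=2n$.

If $\cC=\cC_\omega$, consider the symmetric function $h(b,c)-c$ on $[0,1]^2$. When $c$ increases by $d$ within $[0,b]$, this function increases by at most $b\,\omega(d/b)\leq\omega(d)$. When $c$ increases by $d$ within $[b,1]$, it increases by at most $d\leq\omega(d)$. It therefore has modulus $2\omega$ in each variable. All other ingredients of the maps $\iota f\pi$ are Lipschitz. Also $\tau\leq2\omega(\tau)$ on $[0,2]$, and $\omega(M\tau)\leq M\omega(\tau)$ for $M\geq1$. Using homogeneity, we conclude that $\Psi_\varepsilon\subseteq\cC_\omega$ and $\cH(\Psi_\varepsilon,\Psi_0)\leq\varepsilon$ for some $L$ depending only on $K$.

A product of members of $L\Psi_\varepsilon$ has the form $\iota F\pi$, and the corresponding product of members of $\Theta_\varepsilon$ is $F\pi\iota$. Comparing their powers shows that they have the same spectral radius. Hence $L\rho_t(\Psi_\varepsilon)=\rho_t(\Theta_\varepsilon)$ and, by Proposition \ref{prop:PF}(iii), $L\rho(\Psi_\varepsilon)=\rho(\Theta_\varepsilon)$. The latter is nondecreasing in $\varepsilon$ and equals $1$ at $\varepsilon=0$.

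Put $g=g_{n-1}(m)$, so that $g\geq6^{1-n}\eta m$ by Lemma \ref{lem:count}. For each $m'\geq m$, some member of $\Sigma_{n-1}^{m'}$ maps $\one$ to a vector that is at least $(1,\dots,1,e^g)$. Inserting the factors $W$ can only increase this vector. Evaluate the corresponding member of $(L\Psi_0)^{m'}$ at $\iota\one$, and write $\beta=\|\iota(0,\dots,0,1)\|/\|\iota\one\|\in(0,1)$. We obtain
$$\|(L\Psi_0)^{m'}\|\geq1-\beta+\beta e^g\geq e^{\beta g}.$$
Given $t\leq m$, choose a multiple $m'$ of $t$ with $m\leq m'\leq2m$. Then $L\hat\rho_t(\Psi_0)\geq L\hat\rho_{m'}(\Psi_0)\geq e^{\beta g/(2m)}$, which proves (i).

Now let $\varepsilon=\delta_{2m}$ and let $f\in\Sigma_{n-1}^m$ attain $g$. Then $T_{n-1}f(\one)=e^g(1,\dots,1,\delta_{2m})$, so $R^{2m}T_{n-1}f(\one)=e^g\one$ by \eqref{eq:h}. This product has length at most $4m$. Inserting the factors $W$ and using Proposition \ref{prop:PF}(i), we get $\rho(\Theta_\varepsilon)\geq e^{g/(4m)}$. Together with Lemma \ref{lem:radius}, this proves (ii). Part (iii) follows by monotonicity in $\varepsilon$.
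\end{proof}

\emph{Comment on the irreducible case}

For nonnegative matrices, in either algebra, the absence of a nontrivial invariant face implies local Lipschitz continuity of the JSR \cite{MasWir,GMW}. For nonlinear maps it does not improve the worst case at all.

To see this, take $K=\R^n_+$ and, following the idea of \cite[Example 4.4]{LinsPep}, add to $\Theta_\varepsilon$ all the maps $x\mapsto x_je_i$. No nontrivial face is now invariant. For $\varepsilon=0$, the set of vectors $x\leq\one$ with $b=0$ or $c=0$ is invariant under all the maps, and it contains every $e_i$. A product in which $x\mapsto x_je_i$ is applied last has its range on the ray through $e_i$, and so has spectral radius at most $1$. By Proposition \ref{prop:PF}(i) and (iii), the JSR at $\varepsilon=0$ is still $1$. Hence parts (i) and (iii) of Theorem \ref{thm:lower} remain true for the enlarged sets.

\section{Regularity of the nonlinear joint spectral radius}\label{sec:reg}

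We now solve the recursion \eqref{eq:P} for the classes in the Introduction. The notation $X\asymp Y$ means that $X/Y$ is bounded above and below by positive constants, which may depend on $K$ and $\alpha$.

\begin{theorem}\label{thm:rates}
Let $\cC$ be $\cM$, $\cC_1$, or $\cC_\alpha$ with $0<\alpha<1$. Let $\gamma$ and $\Omega$ be given by the corresponding row of the table in the Introduction. For all large $t$ and all small $\varepsilon>0$,
\begin{gather*}
\sup_{\Psi}\bigl(\hat\rho_t(\Psi)-\rho(\Psi)\bigr)\asymp\sup_{\Psi}\bigl(\rho(\Psi)-\rho_t(\Psi)\bigr)\asymp\gamma(t),\\
\sup_{\cH(\Psi,\Phi)\leq\varepsilon}|\rho(\Psi)-\rho(\Phi)|\asymp\Omega(\varepsilon),
\end{gather*}
where $\Psi,\Phi$ range over the nonempty subsets of $\cC$. Moreover, the sets of Theorem \ref{thm:lower} satisfy $\hat\rho_t(\Psi_0)-\rho(\Psi_0)\asymp\gamma(t)$ and $\rho(\Psi_\varepsilon)-\rho(\Psi_0)\asymp\Omega(\varepsilon)$.
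\end{theorem}
\begin{proof}
Let $m=P_n(\eta)$ with $\eta$ small. If $\omega(\tau)=\tau$, then $D(s)=s\log2$. Hence $m\asymp\eta^{1-n}$ for $\cM$, and $m\asymp\eta^{1-n}\log(1/\eta)$ for $\cC_1$. In these two cases $\Omega(\varepsilon)=\gamma(\log(1/\varepsilon))$.

If $\alpha<1$, then $\delta_{s+1}^\alpha\leq\delta_s\leq2\delta_{s+1}^\alpha$, and so
$$0\leq\alpha^{s+1}D(s+1)-\alpha^sD(s)\leq\alpha^s\log2 .$$
Thus $D(s)\asymp\alpha^{-s}$. As $\log(1/\eta)\leq P_k$, it follows that $\log P_{k+1}\asymp P_k$. Therefore
$$\log^{[n-2]}m\asymp P_2\asymp\eta^{-1}\log(1/\eta).$$
In this case $\Omega(\varepsilon)=\gamma(\log\log(1/\varepsilon))$ and $\log\log(1/\delta_m)\asymp m$.

In all three cases there is thus a constant $M$ such that $\gamma(m)$ and $\Omega(\delta_m)$ lie strictly between $\eta/M$ and $M\eta$ for small $\eta$. The function $\gamma$ is eventually decreasing. Given a large $t$, the choice $\eta=M\gamma(t)$ therefore gives $m<t$, and Theorem \ref{thm:upper}(i) applies with $\rho_*=0$. The choice $\eta=\gamma(t)/M$ gives $m>t$, and Theorem \ref{thm:lower}(i) and (ii) apply.

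Similarly, $\Omega$ is increasing near zero. The choices $\eta=M\Omega(\varepsilon)$ and $\eta=\Omega(\varepsilon)/M$ give $\delta_m>\varepsilon$ and $\delta_m<\varepsilon$ respectively. We conclude by Theorems \ref{thm:upper}(ii) and \ref{thm:lower}(iii).
\end{proof}

\begin{remark}
By scaling, a set $\Psi$ of maps with a common Lipschitz constant and $\rho(\Psi)=1$ satisfies
$$\log\|\Psi^t\|=O\bigl(t^{(n-2)/(n-1)}(\log t)^{1/(n-1)}\bigr),$$
and the finite set $L\Psi_0$ attains this order. For $n\geq3$, the polynomial growth of the linear theory thus gives way to stretched exponential growth.
\end{remark}

\subsection{Nonnegative tensors}

Let $d\geq2$. A nonnegative tensor $A=(A_{ij_1\dots j_d})$ of order $d+1$ and dimension $n$ defines a map of $\R^n_+$ by
$$f_A(x)_i=\sum_{j_1,\dots,j_d}A_{ij_1\dots j_d}\,(x_{j_1}\cdots x_{j_d})^{1/d}.$$
The substitution $x_j=z_j^d$ turns $f_A(x)=\lambda x$ into the usual tensor eigenvalue equation. We define the JSR of a set of tensors to be that of the corresponding set of maps $f_A$.

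\begin{corollary}
Fix $n,d\geq2$ and consider nonempty sets of tensors with entries in $[0,1]$. If two such sets are at Hausdorff distance at most $\varepsilon$, their JSRs differ by
$$O\bigl(\log^{[n+1]}(1/\varepsilon)/\log^{[n]}(1/\varepsilon)\bigr)\qquad(\varepsilon\to0).$$
This order is attained at a fixed set of $n$ tensors, by changing one entry from $0$ to $\varepsilon$.
\end{corollary}
\begin{proof}
Let $\alpha=1/d$. The maps $f_A$ have a common $\alpha$-H\"older constant on $B$ and depend linearly on $A$. The upper bound therefore follows from Theorem \ref{thm:rates}.

For the lower bound, take the sets $\Theta_\varepsilon$ for the class $\cC_\alpha$, with $W=I$. Replace $h(b_1,c)$ by $c+b_1^\alpha c^{1-\alpha}+b_1^{1-\alpha}c^\alpha$, and $\min\{b_{j+1},c\}$ by $b_{j+1}^\alpha c^{1-\alpha}$. The new maps come from tensors with entries in $\{0,1,\varepsilon\}$, where $\varepsilon$ occurs once. They dominate the old maps, so the JSR does not decrease. The proof that $\rho(\Theta_0)=1$ still applies, because each new mixed term vanishes when either of its arguments does. The claim now follows from the last statement of Theorem \ref{thm:rates}.
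\end{proof}

\subsection{Reduction to a single matrix}

The H\"older estimate in \cite{GMW} rests on the fact that the max algebraic JSR equals $\mu(S)$ for a single matrix $S$. For Lipschitz maps this remains approximately true, with a matrix whose size is polynomial in the reciprocal of the accuracy. We use a projective grid, as in \cite{AGMM}. Theorem \ref{thm:upper} removes the need for an invariant subcone in the interior.

\begin{proposition}
Let $K=\R^n_+$, let $\Psi\subseteq\cC_1$ be nonempty, and let $0<\eta\leq1/5$. There is an explicit square matrix $S$ with $O\bigl((\eta^{-n}\log(1/\eta))^{n-1}\bigr)$ rows such that $|\rho(\Psi)-\mu(S)|=O(\eta)$. The implied constants depend only on $n$.
\end{proposition}
\begin{proof}
Put $\varepsilon=2^{-P_n(\eta)}$, and let $\Phi$ consist of the maps
$$x\mapsto\Bigl(1-\frac\varepsilon2\Bigr)f(x)+\frac{\varepsilon}{2n}\|x\|\one,\qquad f\in\Psi .$$
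Then $\Phi\subseteq\cC_1$ and $\cH(\Psi,\Phi)\leq\varepsilon$, so $|\rho(\Psi)-\rho(\Phi)|\leq C\eta$ by Theorem \ref{thm:upper}.

Let $J=\lceil\eta^{-1}\log(2n/\varepsilon)\rceil=O(\eta^{-n}\log(1/\eta))$. Let $X$ be the set of vectors with entries in $\{e^{-j\eta}\mid j=0,\dots,J\}$ and largest entry $1$. It has at most $n(J+1)^{n-1}$ elements. Define
$$S_{yx}=\sup_{f\in\Phi}\ \min_i\frac{f(x)_i}{y_i}>0\qquad(x,y\in X).$$
Proposition \ref{prop:PF}(i), applied along cycles, gives $\mu(S)\leq\rho(\Phi)\leq1$.

Conversely, let $x\in X$ and $f\in\Phi$. The entries of $f(x)/\max_if(x)_i$ lie in $[\varepsilon/(2n),1]$. Rounding them down gives $y\in X$ with $f(x)\leq e^\eta S_{yx}\,y$. Iterate this inequality, starting from $\one\in X$. Walks of length $t$ in $S$ have weight at most a constant multiple of $\mu(S)^t$, so $\rho(\Phi)\leq e^\eta\mu(S)$. The result follows.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

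On a polyhedral cone, the single recursion \eqref{eq:P} governs the sensitivity of the nonlinear JSR, the convergence in the Berger-Wang formula and the growth of products. The number of steps in the recursion is set by the dimension of the cone, while the number of extreme rays affects only the constants. We have not tried to optimise these constants. For moduli other than powers, our upper bound requires the JSR to stay away from zero, and we have not determined the uniform rate without this assumption. The proof also uses the finiteness of the set of extreme rays. It would be interesting to know which estimates hold for Lipschitz maps on the cone of positive semidefinite matrices.

\begin{thebibliography}{99}

\bibitem{AGM} M.~Akian, S.~Gaubert and L.~Marchesini, The competitive spectral radius of families of nonexpansive mappings, arXiv:2410.21097.

\bibitem{AGMM} M.~Akian, S.~Gaubert, L.~Marchesini and I.~Morris, Continuity and approximability of competitive spectral radii, arXiv:2505.22468.

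\bibitem{BW} M.~A.~Berger and Y.~Wang, Bounded semigroups of matrices, \emph{Linear Algebra Appl.} 166 (1992), 21--27.

\bibitem{Bochi} J.~Bochi, Inequalities for numerical invariants of sets of matrices, \emph{Linear Algebra Appl.} 368 (2003), 71--81.

\bibitem{ColSte} M.~J.~Colbrook and G.~Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.

\bibitem{DGT} P.~Deidda, N.~Guglielmi and F.~Tudisco, Nonlinear joint spectral radius, arXiv:2507.11314.

\bibitem{EppWir} J.~Epperlein and F.~Wirth, The joint spectral radius is pointwise H\"older continuous, arXiv:2311.18633.

\bibitem{GMW} N.~Guglielmi, O.~Mason and F.~Wirth, Barabanov norms, Lipschitz continuity and monotonicity for the max algebraic joint spectral radius, arXiv:1705.02008.

\bibitem{LN12} B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron-Frobenius Theory}, Cambridge University Press, 2012.

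\bibitem{LN13} B.~Lemmens and R.~Nussbaum, Continuity of the cone spectral radius, arXiv:1107.4532.

\bibitem{LinsPep} B.~Lins and A.~Peperko, The Berger-Wang formula for order-preserving homogeneous maps on cones, arXiv:2509.02787.

\bibitem{LuZhang} Y.~Lu and L.~Zhang, Continuity of the cone spectral radius in finite dimensions and on Banach lattices, arXiv:2612.41643.

\bibitem{MasWir} O.~Mason and F.~Wirth, Extremal norms for positive linear inclusions, arXiv:1306.3814.

\bibitem{Rackoff} C.~Rackoff, The covering and boundedness problems for vector addition systems, \emph{Theoret. Comput. Sci.} 6 (1978), 223--231.

\bibitem{Simon} I.~Simon, The nondeterministic complexity of a finite automaton, in M.~Lothaire (ed.), \emph{Mots}, Herm\`es, Paris, 1990, 384--400.

\bibitem{Wirth} F.~Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

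\end{thebibliography}

\end{document}
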